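# The Cost of a Uniform Price in Symmetric Loss Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study static pricing in a loss network whose $K$ classes have the same demand curve and holding time and are interchangeable under the symmetries of the network. We compare the revenue of the best static prices with that of the best uniform price, in the worst case over market sizes and over networks with any number of links. The demand curve is continuous and decreasing, with a revenue rate that is concave in the demand and vanishes with it. One linear program bounds the worst-case ratio from both sides, and the ratio is unbounded in $K$ for every such curve. It is asymptotic to $0.3178\ldots\ln K$ for linear demand, to $\ln\ln K$ for exponential demand, and to $(\eta-1)\eta^{-2}\ln K$ for demand of constant elasticity $\eta>1$. Under heavy linear demand, a uniform price is already suboptimal on a ring of six equal links with two-link routes.**

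## I. Introduction

Static prices are attractive in loss networks because they reduce a large control problem to one parameter per class. Symmetry suggests a further reduction to a single parameter. Campos-Náñez and Patek [1, Sec. IV-B] use this idea to check their adaptive pricing algorithm. For three identical classes with linear demand on a ring of three links, they infer from symmetry that the optimal prices coincide. Since the revenue is not concave in general, it is natural to ask how far this inference extends.

Two cases support it. On a single link with identical classes, blocking depends only on the total load, so a concave revenue rate makes equal prices optimal. Also, when the capacities and demands of a fixed network grow together, prices obtained from a fluid program are asymptotically optimal [3]–[5]. If that program is concave and symmetric, it has a symmetric solution.

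The known negative results concern classes that differ. Elmachtoub and Shi [6] show that a uniform price can be arbitrarily poor for heterogeneous users of one reusable resource. Bergemann, Castro and Weintraub [7] bound its loss across heterogeneous market segments. Symmetric networks can also have asymmetric phases under uniform traffic [2], [8], but this is a property of the stationary law rather than of the optimal control. We know of no earlier determination of the worst-case loss for identical classes.

Here we determine that loss. Fix a demand curve $D$ satisfying Assumption 1 below, which requires a concave revenue rate. Let $\Gamma_K$ be the supremum of the ratio of optimal static revenue to optimal uniform revenue, over market sizes and symmetric networks with $K$ classes. We bound $\Gamma_K$ on both sides by one linear program, show that $\Gamma_K\to\infty$, and obtain the following rates.

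| Demand curve $D(u)$ | $\Gamma_K$, up to a factor $1+o(1)$ |
|---|---|
| $(1-u)_+$, as in [1] | $0.3178\ldots\,\ln K$ |
| $e^{-u}$ | $\ln\ln K$ |
| $u^{-\eta}$, $\eta>1$ | $(\eta-1)\eta^{-2}\ln K$ |
| supremum over all curves in Assumption 1 | $\ln K$ |

The upper bounds also hold without symmetry, provided each class can hold the same number of calls when it is alone in the network. In these cases symmetry therefore adds nothing to the worst-case guarantee, even in the leading constant. The networks that attain the constants may have long routes and exponentially many links.

Several ideas come from elsewhere. Integrating the mean occupancy to bound a partition function is the occupancy method used in [9]. Our main inequality, Lemma 1, extends to unequal loads a form of the increasing failure rate average property from reliability theory [10]. The construction uses the extremal set systems in Lovász's version of the Kruskal–Katona theorem [11], together with the familiar equal-revenue device from pricing.

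Section II gives the model and the upper bound. Section III constructs the matching networks. Section IV evaluates the bounds and ends with a ring network of the kind considered in [1].

## II. Static Pricing of Identical Classes

Consider a loss network with $K$ classes, a nonnegative requirement matrix $M$, and a capacity vector $C$. Its state space $I=\{n\in\mathbb Z_+^K: Mn\le C\}$ is finite, and a call is admitted whenever it fits. All model parameters are known, and holding times are exponential with mean one.

At price $u_k$, calls of class $k$ arrive as a Poisson process of rate $\rho_k=\sigma D(u_k)$. We call $\sigma>0$ the market size and $q_k=D(u_k)$ the level of the class. The stationary law is [2]

$$\pi(n)=\frac1{Z(\rho)}\prod_k\frac{\rho_k^{n_k}}{n_k!},\qquad Z(\rho)=\sum_{n\in I}\prod_k\frac{\rho_k^{n_k}}{n_k!}.$$

The carried load $x_k(\rho)=E[n_k]$ equals $\rho_k$ times the probability that class $k$ is admitted. The average revenue is $\lambda(u)=\sum_k u_kx_k$. Let $\lambda^*$ be its supremum, and let $\bar\lambda$ be its supremum under $u_1=\dots=u_K$.

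We write $|n|=\sum_k n_k$. When every class has load $t$, we write $Z(t)$ for the normalizing constant and

$$X(t)=E|n|=tZ'(t)/Z(t)\le Kt.$$

### A. Structural Assumptions

*Assumption 1 (Demand):* The curve $D:(0,\infty)\to[0,\infty)$ is continuous, nonincreasing, strictly decreasing where positive, and not identically zero, and it tends to zero at infinity. Let $\bar q=D(0+)\le\infty$, and let $r$ be the inverse of $D$ on $(0,\bar q)$. The revenue rate $f(q)=qr(q)$ is concave on $(0,\bar q)$, and $f(0+)=0$.

Set $f(0)=0$, and set $r=f=0$ on $[\bar q,\infty)$. There is a $q^*\in(0,\infty]$ such that $f$ is nondecreasing up to $q^*$ and nonincreasing afterwards. For finite $a\in(0,q^*]$, monotonicity of $f$ and $r$ gives

$$f(q)\le f(a)\max\{1,q/a\}\qquad(q\ge0).\tag{1}$$

We allow a class to be closed, meaning that $q_k=0$. By continuity this does not change $\lambda^*$.

*Assumption 2:* The largest number of calls that a class can hold in an otherwise empty network is the same number $c\ge1$ for all classes.

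Every topology with equal integer link capacities and unit requirements satisfies this assumption.

*Assumption 3 (Symmetry):* Every class is admitted in the empty state, and the permutations of the classes that preserve $I$ act transitively.

Assumption 3 implies Assumption 2. From now on we fix $D$ satisfying Assumption 1. We define $\Gamma_K$ as the supremum of $\lambda^*/\bar\lambda$ over all $\sigma>0$ and all $K$-class networks satisfying Assumption 3.

The following example shows one source of loss. Under a uniform price, states with many calls can be outweighed by far more numerous states that jam the network with few calls.

*Example 1:* Let $D(u)=(1-u)_+$, $\sigma=1$, and $w=2^s$ for an integer $s\ge1$. The classes are the pairs $(v,i)$, where $v$ is a vertex of the complete bipartite graph with $w$ vertices on each side, and $1\le i\le s$. Two classes are compatible if they have the same $v$, or if they have the same $i$ and adjacent vertices. Each incompatible pair shares a link of capacity one. This network is symmetric and has $K=s2^{s+1}$ classes.

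A state is either a set of classes with a common $v$, or one of the $sw^2$ compatible pairs with different vertices. For a uniform load $t\le1$,

$$X(t)\le 2+E\big[|n|;\,|n|\ge3\big]\le 2+\frac{2w\cdot s2^{s-1}t^2}{sw^2t^2}=3.$$

Thus $\bar\lambda\le3$. Opening only the classes of one vertex, at price $1/2$, earns $s/6$. Hence $\lambda^*/\bar\lambda\ge s/18$, which is of order $\ln K$, with fewer than $K^2$ links.

### B. Preliminaries

Define

$$\psi(z)=\begin{cases}z,&0\le z\le1,\\ 1+\ln z,&z\ge1,\end{cases}\qquad \Psi(t,q)=q\,\psi(t/q)=\min\{t,q\}+q\ln^+(t/q),$$

with $\Psi(t,0)=0$. The function $\Psi$ is homogeneous of degree one and nondecreasing in $q$. It is concave in $t$, vanishes at $t=0$, and satisfies $\partial_t\Psi=\min\{1,q/t\}$.

The next lemma shows that traffic carried under any load vector forces $Z(t)$ to be large.

*Lemma 1:* Let $c\ge1$, and let $I\subseteq\{0,\dots,c\}^K$ be nonempty and closed under decreasing coordinates. For every load vector $\rho$ and every $t>0$,

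$$\ln Z(t)\ \ge\sum_{k:\rho_k>0}x_k(\rho)\,\psi\!\left(\frac{t}{\min\{\rho_k,ec\}}\right).$$

*Proof:* Deleting the classes with $\rho_k=0$ can only decrease $Z(t)$, so assume there are none. Write $\psi_k$ for the coefficient of $x_k$. We use induction on $K$, the case $K=0$ being trivial.

Let $I^0\supseteq\dots\supseteq I^d$ be the nonempty sections $I^j=\{n':(n',j)\in I\}$. Let $w_j$ be the logarithm of the normalizing constant of $I^j$ at uniform load $t$. Then $w_j$ is nonincreasing in $j$, and the induction hypothesis gives

$$w_j\ge\sum_{k<K}\psi_kE[n_k\mid n_K=j].$$

With $N=n_K$, it therefore suffices to prove

$$\ell:=\ln\sum_{j=0}^d e^{w_j}\frac{t^j}{j!}\ \ge\ E[w_N]+\psi_KE[N].\tag{2}$$

Suppose first that $\rho_K\ge ec$. For each $j\le d\le c$,

$$\ell\ge w_j+\ln\sum_{i\le j}\frac{t^i}{i!}\ge w_j+j\ln(1+t/c)\ge w_j+j\,\psi\big(t/(ec)\big).$$

Here we used $\binom ji c^{-i}\le1/i!$ and $\ln(1+y)\ge\psi(y/e)$. Averaging over $j=N$ gives (2).

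Now suppose that $\rho_K<ec$. The probability that $N=j$ is $\rho_K^j/j!$ times a nonincreasing function of $j$. So the law of $N$ is a mixture of Poisson laws of parameter $\rho_K$ truncated to $\{0,\dots,b\}$, with $b\le d$. The right side of (2) is linear in this law, so we may assume that $N$ has one such truncated law.

Put $S_b(s)=\sum_{j\le b}s^j/j!$. The derivative of $\ln S_b$ is $1-(s^b/b!)/S_b(s)$, which is nonincreasing in $s$ and equals $E[N]/\rho_K$ at $s=\rho_K$. Taking $s=\min\{t,\rho_K\}$, we obtain

$$\ln S_b(s)\ge (s/\rho_K)E[N].$$

Let $N'$ be Poisson with parameter $s$, truncated to $\{0,\dots,b\}$. Jensen's inequality gives

$$\ell\ge\ln S_b(s)+E[w_{N'}]+E[N']\ln(t/s).$$

Since $N'$ is stochastically no larger than $N$, we have $E[w_{N'}]\ge E[w_N]$. The last term is zero if $t\le\rho_K$, and it equals $E[N]\ln(t/\rho_K)$ otherwise. In both cases (2) follows. ■

### C. The Upper Bound

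For finite $a\in(0,q^*]$, let

$$h_a(s)=\frac{f(a)}{\max\{f(a),f(s)\}},\qquad H_a(t)=\int_0^th_a(s)\,ds.$$

Given $W\ge1$, call a pair $(a,Q)$ feasible if $Q$ is a random variable with values in $[0,Wa]$ and

$$G(t):=E[\Psi(t,Q)]\le H_a(t)\qquad\text{for all }t>0.\tag{3}$$

Define

$$V(W)=\sup\big\{E[f(Q)]/f(a):\ (a,Q)\text{ feasible}\big\}.\tag{4}$$

For fixed $a$, this is a linear program in the law of $Q$. One can think of $Q$ as the level of a randomly chosen class, and of $\sigma f(a)$ as the best uniform revenue per class. The function $V$ is nondecreasing. By (1) the choice $Q=a$ is feasible, so $V\ge1$.

*Proposition 1:* Under Assumptions 1 and 2, for every $\sigma>0$ and $0<\delta<1$,

$$\frac{\lambda^*}{\bar\lambda}\le\frac{V(eK/\delta)}{1-\delta}.$$

*Proof:* Put $\phi=\bar\lambda/((1-\delta)K\sigma)$. Let $A(q)=X(\sigma q)/(K\sigma q)\le1$ be the fraction of calls admitted at uniform level $q$. The definition of $\bar\lambda$ gives

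$$f(q)A(q)\le(1-\delta)\phi\qquad(q>0).\tag{5}$$

Every $n\in\mathbb Z_+^K$ with $|n|\le c$ is a convex combination of the empty state and the states with $c$ calls of a single class. It therefore belongs to $I$. So a call can be blocked only when $|n|\ge c$, and Markov's inequality gives

$$A(q)\ge1-\delta\qquad\text{for }q\le a_0:=\delta c/(K\sigma).$$

By (5), $f\le\phi$ on $[0,a_0]$.

If $f\le\phi$ everywhere, then $\lambda^*\le K\sigma\phi$ and we are done. Otherwise let $a=\inf\{q:f(q)>\phi\}$. Then $a_0\le a\le q^*$ and $f(a)=\phi$. By (5) we have $A\le h_a$, and hence

$$\ln Z(\sigma t)=K\sigma\int_0^tA(s)\,ds\le K\sigma H_a(t).$$

Take any price vector $u$. For its open classes put

$$\tilde q_k=\min\{q_k,ec/\sigma\}\le eKa/\delta,\qquad p_k=\frac{x_k}{K\sigma\tilde q_k}.$$

Lemma 1 gives $\sum_kp_k\Psi(t,\tilde q_k)\le H_a(t)$ for all $t$. For small $t$ this says that $\sum_kp_k\le1$. Let $Q$ equal $\tilde q_k$ with probability $p_k$, and zero otherwise. Then $(a,Q)$ is feasible for $W=eK/\delta$, and

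$$\lambda(u)\le\sum_kr(\tilde q_k)x_k=K\sigma E[f(Q)]\le K\sigma\phi\,V(eK/\delta).\qquad■$$

*Corollary 1:* Under Assumption 1, $V(W)\le2+\ln W$. Hence $\Gamma_K\le(1+o(1))\ln K$, uniformly over demand curves.

*Proof:* Let $(a,Q)$ be feasible. The event $\{Q\le a\}$ contributes at most $f(a)$ to $E[f(Q)]$. The measure $\mu(dq)=q\,P(Q\in dq)$ on $(a,Wa]$ satisfies

$$\mu((a,t])\le G(t)\le a+\int_a^th_a(s)\,ds.$$

Since $r$ is nonnegative and nonincreasing, and $r(s)h_a(s)\le f(a)/s$,

$$\int r\,d\mu\le ar(a)+\int_a^{Wa}r(s)h_a(s)\,ds\le f(a)(1+\ln W).$$

This proves the first claim. The second follows from Proposition 1 with $\delta=1/\ln K$. ■

## III. Networks That Attain the Bound

We now prove an approximate converse to Lemma 1. The state space is built from two families of states. The first carries a prescribed load vector with little blocking. The second supplies enough competing states to limit the occupancy under every uniform load. Taking all cyclic shifts then makes the network symmetric at little cost.

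### A. Construction of the Network

*Lemma 2:* Let $K\ge7$ and $0<\delta\le1/10$. Let $\xi$ be positive, continuous and nondecreasing on $(0,\infty)$, and put $F(t)=\int_0^t\xi(s)\,ds/s$. Suppose that $F(t)/t$ is nonincreasing and at most $K$.

Let $0\le\rho_1\le\dots\le\rho_K\le\delta^2$ have partial sums $R_k$, with $R_0=0$ and $R_K\ge1$, and suppose that

$$\sum_k\Psi(t,\rho_k)\le F(t)\qquad(t>0).\tag{6}$$

Then there is a $K$-class network with unit requirements that satisfies Assumption 3 and has the following properties.

1) For every $t>0$,
$$X(e^{-\delta}t)\le(1+2\delta)\xi(t)+5\delta^{-1}\ln K.$$

2) If each class with $R_{k-1}\ge\delta^{-2}$ is offered load $e^{-\delta}\rho_k$, and the other classes are closed, then every open class has $x_k\ge(1-3\delta)\rho_k$.

*Proof:* Each class will hold at most one call, so we identify states with subsets of $[K]=\{1,\dots,K\}$. Put $J=\lfloor R_K\rfloor$, and for real $y\ge0$ let

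$$z_y=\inf_{t>0}e^{F(t)}t^{-y}.$$

*The first family.* Let

$$I_0=\{S:\ |S\cap[k]|\le R_k\text{ for all }k\}.$$

This family is closed under taking subsets. Its members have at most $J$ elements and avoid the classes with $\rho_k=0$. On the remaining classes, the weights $w_k=\ln^+(t/\rho_k)$ are nonnegative and nonincreasing in $k$. Summation by parts gives $\sum_{k\in S}w_k\le\sum_k\rho_kw_k$ for $S\in I_0$. Since $t=\min\{t,\rho_k\}e^{w_k}$, inequality (6) yields

$$\sum_{S\in I_0}t^{|S|}\le e^{\sum_k\rho_kw_k}\prod_k\big(1+\min\{t,\rho_k\}\big)\le e^{F(t)}.$$

Thus $I_0$ has at most $z_j$ members of size $j$.

*The second family.* For $1\le j\le J$, define $s_j$ by $(es_j/j)^j=z_j$. Equivalently,

$$\ln s_j=\inf_{v>0}\{F(jv)/j-\ln v\}-1.$$

Since $F(t)/t$ is nonincreasing, so is $s_j$. Taking $v=1/K$ shows that $s_j\le K$. Also, (6) gives

$$F(t)\ge j\,\psi(t/\delta^2)\ge j\big(1+\ln(t/\delta^2)\big),$$

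so $s_j\ge j/\delta^2$.

Let $I_1$ consist of the empty set and, for each $j\le J$, all $j$-element subsets of $[\lfloor s_j\rfloor]$. It is closed under taking subsets because $s_j$ is nonincreasing. Using $j!\le ej(j/e)^j$, we get

$$\frac{(1-\delta^2)^j}{eK}\,z_j\le\frac{(s_j-j)^j}{j!}\le\binom{\lfloor s_j\rfloor}{j}\le z_j.$$

*The network.* Let $I$ be the union of all cyclic shifts of $I_0\cup I_1$. It is closed under taking subsets and contains every singleton.

Give each class a private link of capacity one. For each minimal set $S\notin I$, add a link of capacity $|S|-1$ used by exactly the classes in $S$. The resulting network has state space $I$ and is invariant under cyclic shifts. No state has more than $J$ calls, and the number $Z_j$ of states with $j$ calls satisfies

$$\frac{(1-\delta^2)^j}{eK}\,z_j\le Z_j\le2Kz_j\qquad(1\le j\le J).\tag{7}$$

*Property 1.* Fix $t$ and put $m=\lceil\xi(t)\rceil$. If $m>J$, then $|n|\le\xi(t)$ and the claim is immediate. So suppose that $m\le J$.

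The function $y\mapsto\ln(z_yt^y)$ is concave and at most $F(t)$. It equals $F(t)$ at $y=\xi(t)$, because $F$ is convex as a function of $\ln t$, with derivative $\xi(t)$. It is therefore nonincreasing for $y\ge\xi(t)$.

At uniform load $e^{-\delta}t$, and for $m<j\le J$, inequality (7) now gives

$$P(|n|=j)\,e^{\delta(j-m)}\le\frac{Z_jt^j}{Z_mt^m}\le2eK^2e^{2\delta^2m}.$$

Summing over $j$, we obtain

$$E\big[e^{\delta(|n|-m)}\big]\le1+2eK^3e^{2\delta^2m}\le K^4e^{2\delta^2m}.$$

By Jensen's inequality, $E|n|\le(1+2\delta)m+4\delta^{-1}\ln K$. Property 1 follows from $m\le\xi(t)+1$.

*Property 2.* Let the closed classes be $1,\dots,k_0$, and assume that some class is open, so that $R_{k_0}\ge\delta^{-2}$. Let $S$ contain each open class $k$ independently with probability

$$p_k=\frac{e^{-\delta}\rho_k}{1+e^{-\delta}\rho_k}.$$

The stationary law is the law of $S$ conditioned on $S\in I$. Consequently,

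$$x_k\ge P(k\in S,\ S\in I_0)=p_k\,P(S\cup\{k\}\in I_0).$$

Since $p_i(e^\delta-1)\le\delta\rho_i$, the sequence

$$L_i=\exp\big(\delta(|S\cap[i]|-R_i+R_{k_0})\big),\qquad i\ge k_0,$$

is a nonnegative supermartingale starting at one. If $k$ is open and $S\cup\{k\}\notin I_0$, then $|S\cap[i]|+1>R_i$ for some $i>k_0$. For that index, $L_i>e^{1/\delta-\delta}\ge1/\delta$. By the maximal inequality, this event has probability at most $\delta$. Hence $x_k\ge(1-\delta)p_k\ge(1-3\delta)\rho_k$. ■

### B. The Matching Lower Bound

*Proposition 2:* Let Assumption 1 hold, let $0<\delta\le1/10$, and let $K\ge7$ satisfy $K/\ln K\ge\delta^{-4}$. Then

$$(1-10\delta)\,V\!\left(\frac{\delta^4K}{\ln K}\right)-3\ \le\ \Gamma_K\ \le\ \frac1{1-\delta}\,V\!\left(\frac{eK}{\delta}\right).$$

*Proof:* The upper bound is Proposition 1. For the lower bound, put $W=\delta^4K/\ln K$, and let $(a,Q)$ be feasible. Replacing $Q$ by $\min\{Q,q^*\}$ preserves feasibility and does not lower the objective, so assume that $Q\le q^*$. Put $v=E[f(Q)]/f(a)$. We may assume that $v>3$.

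We first adjust $H_a$ to fit Lemma 2. The function $h_a$ is continuous, nonincreasing up to $q^*$, and nondecreasing afterwards. Hence $H_a(t)-th_a(t)$ is nonnegative up to $q^*$ and nonincreasing afterwards. Let $t_1\in[q^*,\infty]$ be the supremum of the points where it is nonnegative, and set

$$\hat h(t)=h_a(\min\{t,t_1\}),\qquad \hat H(t)=\int_0^t\hat h(s)\,ds.$$

Then $\hat h\le h_a$. The ratio $\hat H(t)/t$ is nonincreasing, at most one, and constant beyond $t_1$. The function $t\hat h(t)$ is nondecreasing, since $th_a(t)=\min\{t,f(a)/r(t)\}$. Finally, $G(t)/t$ is nonincreasing, so (3) implies $G\le\hat H$.

Next we discretize $Q$. Let $q_1=0$, and for $k\ge2$ let $q_k$ be the quantile of $Q$ of order $(k-1)/K$. Both $\Psi(t,\cdot)$ and $f$ are nondecreasing up to $q^*$, and $f(Q)\le Wf(a)\le Kf(a)$ by (1). Therefore

$$\sum_k\Psi(t,q_k)\le K\hat H(t),\qquad \sum_kf(q_k)\ge(v-1)Kf(a).\tag{8}$$

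Choose

$$\tau=\frac{\delta^2}{Wa},\qquad\sigma=e^{-\delta}\tau,\qquad\rho_k=\tau q_k,\qquad\xi(t)=Kt\,\hat h(t/\tau).$$

Then $F(t)=K\tau\hat H(t/\tau)$, and (6) follows from (8) by homogeneity. Write

$$\lambda_0=K\tau f(a)=r(a)\,\delta^{-2}\ln K.$$

Close the classes with $R_{k-1}<\delta^{-2}$. Their values $\rho_k$ sum to at most $\delta^{-2}+\delta^2\le\delta^{-2}\ln K$. By (1) we have $f(q)\le f(a)+r(a)q$, so these classes contribute at most $2\lambda_0$ to $\tau\sum_kf(q_k)$. By (8),

$$\tau\sum_{k\text{ open}}f(q_k)\ge(v-3)\lambda_0>0.$$

In particular some class is open, so $R_K\ge1$ and Lemma 2 applies.

In the resulting network, charge $r(q_k)$ to each open class. Its load is then $\sigma q_k=e^{-\delta}\rho_k$, so Property 2 gives

$$\lambda^*\ge(1-3\delta)(v-3)\lambda_0.$$

A uniform level $q\le a$ earns at most $K\sigma f(q)\le\lambda_0$. By Property 1 with $t=\tau q$, a uniform level $q>a$ earns

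$$r(q)X(\sigma q)\le(1+2\delta)K\tau f(q)h_a(q)+5\delta^{-1}r(a)\ln K\le(1+7\delta)\lambda_0.$$

Thus $\lambda^*/\bar\lambda\ge(1-10\delta)(v-3)$. Taking the supremum over feasible pairs completes the proof. ■

## IV. Standard Demand Curves and Ring Networks: an Illustration

### A. Evaluation of the Linear Program

We first record some bounds on $V$. Put $\Lambda_a=H_a/f(a)$. For $a\le t<\bar q$,

$$\Lambda_a(t)\le\frac1{r(a)}+\int_a^t\frac{ds}{f(s)},\qquad\text{with equality if }t\le q^*.\tag{9}$$

Using constraint (3) at a single $t$ shows that every feasible pair satisfies

$$\frac{E[f(Q)]}{f(a)}\le\Lambda_a(t)\sup_{0<q\le Wa}\frac{r(q)}{\psi(t/q)}.\tag{10}$$

For a lower bound, fix a finite $q\in(0,q^*]$ and set $a=q/W$. Let $Q$ equal $q$ with probability $p=\inf_{t\ge q}H_a(t)/\Psi(t,q)\le1$, and zero otherwise. Constraint (3) holds for $t\ge q$ by the choice of $p$. It holds for $t\le q$ because $H_a$ is concave there. Therefore

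$$V(W)\ge r(q)\inf_{t\ge q}\frac{\Lambda_a(t)}{\psi(t/q)}.\tag{11}$$

If $\bar q=1$, we may take $p=H_a(q)/\Psi(1,q)$ instead. Indeed, (3) then holds on $[q,1]$ by monotonicity, and beyond $1$ because $h_a=1$ there. This gives

$$V(W)\ge\frac{r(q)\,\Lambda_{q/W}(q)}{1+\ln(1/q)}.\tag{12}$$

*Proposition 3:* For every demand curve satisfying Assumption 1, $\Gamma_K\to\infty$ as $K\to\infty$.

*Proof:* By Proposition 2, it suffices to show that $V$ is unbounded.

Suppose that $r(0+)<\infty$, and fix $q$ in (11). For $t\ge q$,

$$\Lambda_a(t)\ge\frac{\ln W}{r(0+)}+\int_q^t\frac{ds}{\max\{f(q),f(s)\}}.$$

The integral does not depend on $W$. Its ratio to $\psi(t/q)$ tends to infinity with $t$, because $f(s)/s\to0$. So the infimum in (11) tends to infinity with $W$.

Now suppose that $r(0+)=\infty$. For any $m$, choose $q^*>q_1>\dots>q_m>0$ with $r(q_{j+1})\ge2r(q_j)$ and $f(q_{j+1})\le f(q_j)/2$. Set $a=q_m$. Let $Q=q_j$ with probability $f(a)/(4f(q_j))$, and let $Q=0$ otherwise. Then $G'\le1$, and

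$$f(t)G'(t)=\frac{f(a)}4\sum_j\min\left\{\frac{f(t)}{f(q_j)},\frac{r(t)}{r(q_j)}\right\}\le f(a),$$

because the terms with $q_j\ge t$ and the terms with $q_j<t$ each sum to at most two. Hence $G'\le h_a$, and $V(q_1/q_m)\ge m/4$. ■

*Proposition 4:* Under Assumption 1, the following hold as $K\to\infty$.

1) If $D(0+)<\infty$ and demand first vanishes at a finite price $u_0$, then $\Gamma_K\sim\kappa\ln K$, where
$$\kappa=\max_{0<u<u_0}\ \frac{u/u_0}{1+\ln\big(D(0+)/D(u)\big)}.$$

2) If $D(u)=e^{-u}$, then $\Gamma_K\sim\ln\ln K$.

3) If $D(u)=u^{-\eta}$ with $\eta>1$, then $\Gamma_K\sim(\eta-1)\eta^{-2}\ln K$.

*Proof:* We prove the same asymptotic formulas for $V(W)$. The claims then follow from Proposition 2, letting first $K\to\infty$ and then $\delta\to0$.

*Case 1.* Rescale so that $\bar q=u_0=1$. Then $\kappa$ is the maximum of $r(q)/\psi(1/q)=f(q)/\Psi(1,q)$. Since $\Psi(1,q)$ is nondecreasing in $q$, the maximum is attained at some $q\le q^*$. Equations (9) and (12) give $V(W)\ge\kappa\ln W$.

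For the upper bound, fix $\varepsilon>0$ and $t\in[q^*,1)$. Since $r(0+)=1$, (9) gives

$$\Lambda_a(t)\le(1+\varepsilon)\ln(1/a)+O(1),$$

uniformly in $a\le q^*$. Concavity gives $\psi(t/q)\ge t\psi(1/q)$.

If $\ln(1/a)\le(1+\varepsilon)\ln W$, the right side of (10) is therefore at most $(1+\varepsilon)^2(\kappa/t)\ln W+O(1)$. Otherwise $\ln(1/(Wa))\ge\frac{\varepsilon}{1+\varepsilon}\ln(1/a)$. The supremum in (10) is then at most $1/(t\ln(1/(Wa)))$, so the right side of (10) is $O(1)$. Letting $\varepsilon\to0$ and $t\to1$ gives $V(W)\sim\kappa\ln W$.

*Case 2.* Here $r(q)=\ln(1/q)$ and $q^*=1/e$. For $a\le t\le1/e$,

$$\Lambda_a(t)=\frac1{r(a)}+\ln\frac{r(a)}{r(t)}.$$

Taking $q=1/\ln W$ in (12) gives $V(W)\ge(1-o(1))\ln\ln W$.

For the upper bound, let $\ln W\ge2$. If $r(a)\le2\ln W$, use (10) with $t=1/e$. Then $r(q)\le\psi(t/q)$ for every $q$, so the bound is at most $1+\ln(2\ln W)$.

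If $r(a)>2\ln W$, use $t=a^{1/4}$. Every $q\le Wa$ then has $r(q)\ge2r(t)$, so $\psi(t/q)\ge r(q)/2$. The bound is at most $2(1+\ln4)$.

*Case 3.* Put $\gamma=1/\eta$, so that $f(q)=q^{1-\gamma}$. By scaling we may take $a=1$. Choose $Q\in[1,W]$ with $P(Q>s)=\gamma s^{\gamma-1}$ for $1\le s<W$. Then

$$tG'(t)=E[\min\{t,Q\}]\le\min\{t,t^\gamma\}=th_1(t).$$

So this choice is feasible, and its value is $1+\gamma(1-\gamma)\ln W$.

Conversely, direct integration gives

$$\int_0^\infty\psi(z)z^{-\gamma-1}dz=\frac1{1-\gamma}+\frac1\gamma+\frac1{\gamma^2}=\frac1{\gamma^2(1-\gamma)}.$$

It follows that every feasible $Q$ satisfies

$$E[f(Q)]=\gamma^2(1-\gamma)\int_0^\infty G(t)\,t^{-\gamma-1}dt.$$

By (3), $G(t)\le t$ on $[0,1]$ and $G(t)\le t^\gamma/\gamma$ on $[1,W]$. Since $Q\le W$, we also have $G(t)\le G(W)(1+\ln(t/W))$ for $t\ge W$. The middle range contributes at most $\gamma(1-\gamma)\ln W$, and the other two contribute $O(1)$. ■

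For linear demand, $\kappa=\max_{0<q<1}(1-q)/(1-\ln q)$. Differentiation shows that $\kappa$ is the root in $(0,1)$ of $1/\kappa=2-\ln\kappa$, so $\kappa=0.3178\ldots$

The curves with $r(q)=1-q^m$ satisfy Assumption 1, and their constants $\kappa$ tend to one as $m\to\infty$. Together with Corollary 1, this shows that the supremum of $\Gamma_K$ over demand curves is $(1+o(1))\ln K$.

Under constant elasticity, no fixed number of distinct prices guarantees a fixed fraction of the optimal revenue.

*Corollary 2:* Let $D(u)=u^{-\eta}$ with $\eta>1$. A price vector that uses $m$ distinct prices on its open classes earns at most $em\bar\lambda$. Hence there are symmetric networks in which earning a fixed positive fraction of $\lambda^*$ requires $\Omega(\ln K)$ distinct prices.

*Proof:* With $\gamma=1/\eta$, the inequality $r(s)X(\sigma s)\le\bar\lambda$ integrates to $\ln Z(\sigma t)\le\eta\bar\lambda t^\gamma$. Let $y$ be the total load carried by the classes at some level $q$. Lemma 1 gives $y\,\psi(t/q)\le\eta\bar\lambda t^\gamma$. Taking $t=qe^{\eta-1}$ yields $r(q)y\le e^{1-\gamma}\bar\lambda$. Sum over the $m$ levels and apply Proposition 4. ■

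### B. Example: A Ring with Two-Link Routes

Consider $K$ links arranged in a ring, each with $C$ circuits. Class $k$ uses one circuit on each of links $k$ and $k+1$, modulo $K$. The demand curve is $D(u)=(1-u)_+$. The example in [1] has this form, with $K=3$, $C=10$, and an additional price cap of $0.95$. We impose no cap.

*Proposition 5:* For every even $K\ge6$ and every integer $C\ge1$, this ring has $\lambda^*>\bar\lambda$ for all sufficiently large $\sigma$.

*Proof:* The largest possible number of calls is $m=KC/2$. Write $Z(t)=\sum_{j\le m}Z_jt^j$ and $g=Z_{m-1}/Z_m$. Then $X(t)=m-(g+o(1))/t$ as $t\to\infty$.

As $\sigma\to\infty$, any maximizer of $(1-t/\sigma)X(t)$ satisfies $t\to\infty$ and $t/\sigma\to0$. In that range the revenue falls short of $m$ by $(1+o(1))(g/t+mt/\sigma)$. Therefore

$$\bar\lambda=m-(2+o(1))\sqrt{mg/\sigma}.$$

Closing every second class leaves $K/2$ independent Erlang systems with $C$ circuits each. Their optimal revenue obeys the same formula, with $g$ replaced by $m$. It remains to show that $g>m$.

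Removing one call from a full state gives the identity

$$mZ_m=\sum_{n\in I:\ |n|=m-1}\frac{\text{number of classes admitted in }n}{\prod_kn_k!}.$$

A state with $m-1$ calls has exactly two free circuits, so it admits at most one class.

One such state admits no class. Place $C-1$ calls on each of the link pairs $(1,2),(3,4),\dots,(K-1,K)$. Add one call on $(2,3)$, and one on each of $(5,6),\dots,(K-1,K)$. The two free circuits lie on links 1 and 4, which are not adjacent. Hence $mZ_m<Z_{m-1}$, as required. ■

## V. Conclusions

Symmetry of a loss network does not make equal prices optimal. For every demand curve in Assumption 1, it does not even guarantee them a fixed fraction of the optimal static revenue. The program (4) bounds the worst-case ratio from both sides, and it gives the growth rate and leading constant for linear, exponential and constant-elasticity demand. These losses apply to any tuning algorithm that ties the prices of symmetric classes together, even when all model parameters are known.

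We have not decided whether equal prices are optimal in the particular three-link instance of [1]. Proposition 5 shows that a proof would need more than symmetry. The sharp constants under a bound on route length or on the number of links also remain open.
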